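# Whole Copies Can Follow Any Fragmented File Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic online algorithm is presented for converting a changing fractional allocation of $m$ copies of a file into a placement of $\lceil(1+\epsilon)m\rceil$ whole copies. The network may be any finite metric space. At all times, the communication cost of an access from each node is within a factor $K(\epsilon)$ of its fractional value. The total cost of moving the copies is within the same factor of the fractional cost, up to an additive term proportional to $m$ times the network diameter. The factor depends neither on the network nor on $m$. Queueing delay and running time are not considered.

As a consequence, on every finite metric space, a fixed fraction of additional servers lets a deterministic server algorithm match any randomized or fractional one to within a constant factor. With a recent randomized bound, this gives a deterministic $O_\epsilon(\log^2 h)$-competitive algorithm using $\lceil(1+\epsilon)h\rceil$ servers against $h$.

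## 1. Introduction

Resource allocation becomes much easier when the resource is divisible. Kurose and Simha [1] exploited this for the file allocation problem (FAP). They let each node hold a fraction of a file and improved the allocation through a sequence of small transfers.

Their report also identifies two difficulties. With several copies of a file, the amounts held by the nodes no longer determine the cost, because it matters which records each node holds. They handled this by laying the copies around a virtual ring, and asked for a less restrictive topology. In addition, a fragmented file is awkward to lock and update.

In this paper we ask whether the amounts can be treated purely as a plan, while the system stores whole copies on an arbitrary metric network. The difficulty is that the plan keeps changing. Many tiny transfers may together create a demand for a whole copy at one node, although no other node has given up enough to release one.

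Our main result is that a small surplus of copies removes this difficulty, as far as communication and migration costs are concerned. For any fixed $\epsilon>0$, a deterministic algorithm with $\lceil(1+\epsilon)m\rceil$ whole copies follows every fractional plan for $m$ copies with only a constant-factor loss, apart from a one-time additive cost. Some surplus is necessary: with exactly $m$ copies, every deterministic method loses a factor $\Omega(m/\log m)$.

Section 2 surveys earlier work, and section 3 formulates the model. Section 4 presents the algorithm, its properties and its consequences for server problems. Section 5 discusses what remains open. The proofs are in the appendix.

## 2. Fractional and Integral Allocations

FAP has been studied both as an integer program and with divisible files; see the survey [2]. The online conversion of fractional allocations into integral ones has mainly been studied for the $k$-server problem [3], in which a server must be moved to each requested point.

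Randomized conversions with no loss are known on the line [4], and with constant loss on hierarchically separated trees [5]. With a random tree embedding [6], the latter gives a loss of $O(\log N)$ on $N$ nodes. Coester and Cosson [7] convert fractional algorithms on trees into ones that move mass in multiples of a small unit. Bienkowski, Byrka, Coester and Jeż [8] note that constant-loss rounding was not known on general metrics, even with randomization.

In the $(h,k)$-server problem, $k$ online servers compete against $h\le k$ offline servers. Deterministic algorithms achieve a constant ratio with $k=(1+\epsilon)h$ on uniform metrics [9] and on trees of bounded depth [10]. On general metrics the ratio is $\Omega(\log\log h)$ for every $k$, even for fractional algorithms [8]. The best deterministic upper bounds that we know of are linear in $h$ [11, 12]. The authors of [8] ask whether substantially larger lower bounds hold for deterministic algorithms than for randomized ones. The randomized ratio for $k=h$ has recently been shown to be $O(\log^2(h+1))$ on every metric [13].

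Several of our tools have precedents. Choosing centers by the radius needed to collect a given mass is standard in facility location [14]. Electrical networks were applied to server problems in [15], and more recently in [16]. Reserves of extra servers at the levels of a tree appear in [10]. Our first lemma is in the spirit of multiscale estimates for the length of curves [17].

## 3. Model Formulation

The network is a finite metric space $(V,d)$ of diameter $\Delta$. Let us define the following terms.

- $x$: a *fractional allocation* of $m$ copies, that is, $x\in\mathbb R_{\ge0}^V$ with $\sum_v x(v)=m$. Here $m$ is a positive integer.
- $S$: a *placement*, that is, an integer-valued allocation. A node may hold several copies. We write $d(v,S)$ for the distance from $v$ to the nearest copy.
- $A_x(v)$: the *fractional access cost* of node $v$,
$$A_x(v)=\min\Big\{\sum_u d(v,u)\,y(u):\ 0\le y\le x,\ \sum_u y(u)=1\Big\}.$$
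- $\|x-x'\|$: the least cost of transporting $x$ to $x'$, where moving an amount $a$ from $u$ to $v$ costs $a\,d(u,v)$. The same norm applies to any signed measure of total zero.
- $L(x)$: the *migration cost* $\sum_t\|x_t-x_{t-1}\|$ of a sequence of allocations.

The quantity $A_x(v)$ is what $v$ would pay if the nearest unit of stored material always formed a complete file. No layout of records with amounts $x$ gives a smaller expected cost for a uniformly chosen record. Unlike the cost of an actual layout, $A_x(v)$ is a convex function of the amounts alone.

The allocations $x_0,x_1,\dots$ arrive online, and $S_t$ must be chosen before $x_{t+1}$ is known. The sequence may depend on the algorithm's earlier placements. Copies are moved, but are neither created nor deleted.

## 4. A Deterministic Algorithm for Placing Whole Copies

### 4.1 Algorithmic Approach

The algorithm rests on three observations.

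First, consider the distance from each moving piece of the file to a fixed amount of surrounding mass. One piece may be the nearest neighbor of very many others, so a single move can change many of these distances. Nevertheless, their changes by *large factors* sum to at most a constant times the migration cost (Lemmas 1 and 2). This lets us gather the mass into *depots*, each holding a prescribed minimum amount, at constant-factor cost (Lemma 3).

Second, by gathering repeatedly we can connect the depots in an electrical network with two properties. The total weight of the links at a depot is a small fraction of its mass. The effective resistance between two depots is at most their distance (Lemma 4). We store rounding errors as currents, and move a copy across a link whenever the voltage across it exceeds its length. The decrease in energy pays for the move. When no such move remains, every depot has nearly its share of copies (Lemma 5).

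Third, the depots leave only neighborhoods of bounded mass to be served. A simple exchange rule handles these (Lemma 6).

### 4.2 Algorithm Statement

The procedures named below are specified in the appendix.

1. *Initialization.* Set $\delta=\epsilon/20$, choose an integer $B$ of order $1/\delta$, and set $T=8B$ and $s=\lceil(1-\delta)^2T\rceil$.
2. *Iteration.* On receiving $x_t$:

   (a) Round $Tx_t$ to $Tm$ integral *tokens* by the procedure of Lemma 5.

   (b) Partition the tokens into *groups* of bounded size, and maintain *teams* of $s$ tokens within each group. Reserve one copy for each team.

   (c) Assign the unreserved mass and the surplus copies, fractionally, to the depots of the tokens.

   (d) Round the result by a second run of the procedure of Lemma 5, and output the placement $S_t$.

When $m$ is below a constant depending on $\epsilon$, all tokens form one group and steps (c) and (d) are omitted.

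### 4.3 Algorithm Properties

**THEOREM 1:** For every $\epsilon\in(0,1]$ there is a constant $K(\epsilon)=\exp(O(\epsilon^{-1}\log(2/\epsilon)))$ with the following property. For every finite metric space and every positive integer $m$, a deterministic online algorithm converts fractional allocations $x_t$ of $m$ copies into placements $S_t$ of $\lceil(1+\epsilon)m\rceil$ copies such that
$$d(v,S_t)\le K(\epsilon)\,A_{x_t}(v)\qquad\text{for all } v \text{ and } t,$$
and, on every finite prefix,
$$L(S)\le K(\epsilon)\,\big(L(x)+m\Delta\big).$$

The first inequality holds node by node, so it holds for the total communication cost under any access rates. The algorithm need not know these rates. In particular, every node with $x_t(v)\ge1$ holds a whole copy.

### 4.4 An Application to Server Problems

A fractional server algorithm is one that maintains an allocation with at least one unit at the current request.

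**THEOREM 2:** Let $V$ be a finite metric space, $h\le m$ and $\epsilon\in(0,1]$. Suppose that a fractional algorithm with $m$ servers, or a randomized one facing an oblivious adversary, is $\alpha$-competitive on $V$ against $h$ offline servers. Then a deterministic algorithm with $\lceil(1+\epsilon)m\rceil$ servers is $K(\epsilon)\alpha$-competitive on $V$ against $h$ offline servers. Competitive ratios here allow an additive constant.

The theorem of [13] states that every metric space has a randomized $O(\log^2(h+1))$-competitive $h$-server algorithm against oblivious adversaries. Theorem 2 therefore gives a deterministic ratio of $O_\epsilon(\log^2(h+1))$ with $\lceil(1+\epsilon)h\rceil$ servers on every finite metric space.

Theorem 2 also answers the question of [8] when the number of online servers is unrestricted. On every finite metric space, the best deterministic, randomized and fractional ratios are then within an absolute constant of one another.

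Finally, Theorem 1 fails for $\epsilon=0$. On the uniform metric with $m+1$ points, the deterministic ratio is $m$ [9] and the randomized ratio is $O(\log m)$ [18]. A deterministic conversion with exactly $m$ copies must therefore lose $\Omega(m/\log m)$.

## 5. Conclusions and Future Work

We have shown that, for communication and migration costs, a file allocation may be planned with fractions and carried out with whole copies on any finite metric network. The price is a fixed fraction of additional copies and a constant factor in cost. Several questions remain.

- Our placements do not preserve the storage or the load of individual nodes, so they give no bound on the queueing delay studied in [1].
- The algorithm is centralized, and we claim no bound on its running time.
- The constants are large, and we have not tried to optimize the dependence on $\epsilon$.
- Our argument does not decide whether a randomized algorithm can achieve constant loss with exactly $m$ copies.

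## 6. Appendix: Mathematical Derivations

We assume $|V|\ge2$ and scale distances so that distinct nodes are at least 1 apart. We write $a\lesssim b$ for $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ when this holds in both directions. A number $\tau\in(0,1]$ will be chosen at the end; no constant depends on it.

A *particle system* of mass $\mu$ is an interval $\Omega$ of length $\mu$, with Lebesgue measure $\nu$, together with step functions $X_t:\Omega\to V$. All particles start at one node $o$. Its movement is
$$L(X)=\sum_t\int d(X_t,X_{t-1})\,d\nu.$$
Any sequence of allocations starting at $o$ can be realized online by a particle system with the same movement: split intervals according to optimal transport plans.

For $0<M\le\mu$, let $A^M_t(v)$ be the average distance from $v$ to the nearest $M$ units of mass, and put
$$Q_t(v)=A^M_t(v)+\tau.$$
This function is 1-Lipschitz in $v$. A ball about $v$ of radius less than $A^M_t(v)$ contains mass less than $M$.

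### Distances to neighbors

Let finitely many tokens move in $V$, and let $K_0=4608$. An *approach of size $\sigma$* for a token, its *owner*, is a time interval $[t,u]$ with two properties. At time $t$, every other token is at distance at least $\sigma$ from the owner. At time $u$, some other token is within $\sigma/K_0$ of it.

**LEMMA 1:** In a finite family of approaches, suppose that those with the same owner have disjoint interiors. Then their total size is $\lesssim$ the total distance traveled by the tokens.

**PROOF:** Embed $V$ isometrically in a normed space and interpolate the motions linearly. Approaches during which the owner travels at least $\sigma/K_0$ are paid for by that travel, so we discard them. Round the other sizes down to powers of 2, and keep the residue class of exponents modulo 9 with the largest total. This loses a constant factor, and distinct sizes now differ by a factor of at least 512.

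Put $a=1/288$. An approach $e$ has an interval $[t_e,u_e]$, a rounded size $\rho_e$, and a center $p_e$, the owner's position at time $t_e$. The owner stays within $a\rho_e/4$ of $p_e$. All other tokens are at distance at least $\rho_e$ from $p_e$ at time $t_e$, and one is within $a\rho_e/4$ of it at time $u_e$. The *zone* of $e$ consists of the pairs (token, time) in which a token other than the owner is within $a\rho_e$ of $p_e$ during $[t_e,u_e]$.

For approaches of equal size $\rho$, the regions $\mathrm{Ball}(p_e,\rho/4)\times(t_e,u_e)$ are disjoint. Otherwise the two owners would be distinct, and at the later starting time the earlier owner would be less than $\rho$ from the later center.

*Claim.* Let $r\in\{a\rho_e,\rho_e/4\}$, and suppose that a token other than the owner is within $r/4$ of $p_e$ at a time $t'\in[t_e,u_e]$. Call travel *free* if it occurs during $[t_e,t']$, at distance strictly between $r/4$ and $r$ from $p_e$, and outside the zones of all smaller approaches. Then the free travel has length at least $r/8$.

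We use induction on $\rho_e$. Let $\theta(x)$ be the first time after $t_e$ at which a token other than the owner is within $x$ of $p_e$. This time is strictly decreasing in $x$. Call a level $x\in[r/2,3r/4]$ *blocked* if the token that first reaches it is then in the zone of a smaller approach. The free travel is at least the measure of the unblocked levels.

Fix a blocked level $x$. Consider the smaller approaches $f$ such that $|d(p_f,p_e)-x|\le2a\rho_f$ and the zone of $f$ contains a pair with a time $t''\in[t_e,\theta(x)]$. There is at least one; choose a largest.

Since $\rho_f\le\rho_e/512<0.57r$, every point within $\rho_f/4$ of $p_f$ has distance strictly between $r/4$ and $r$ from $p_e$. The owner of $f$ stays among these points. It is therefore not the owner of $e$, and $t_f>t_e$. At time $t_f$ it is within $x+3a\rho_f$ of $p_e$, so
$$t_f\ge\theta(x+3a\rho_f).$$

Apply the induction hypothesis to $f$, with radius $\rho_f/4$ and time $t''$. It gives travel of length $\rho_f/32$ outside the zones smaller than $f$. This travel also avoids the following zones:

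- The zone of $f$, because it is more than $\rho_f/16$ from $p_f$.
- Other zones of the same size, by disjointness.
- The zone of any $g$ with $\rho_f<\rho_g<\rho_e$. Otherwise
$$|d(p_g,p_e)-x|\le a\rho_g+\rho_f/4+2a\rho_f\le2a\rho_g,$$
and we would have chosen $g$ instead of $f$.

The travel is thus free for $e$. Writing $I_x=[x,x+3a\rho_f]$, we have found free travel of length $3|I_x|$ between the times $\theta(\max I_x)$ and $\theta(\min I_x)$.

Choose disjoint intervals $I_x$ greedily, longest first. Their triples cover the blocked levels, and their time spans are disjoint. Hence the free travel is also at least the measure of the blocked levels. The two measures sum to $r/4$, which proves the claim.

Now take $r=a\rho_e$ and $t'=u_e$. Each approach receives travel of length $a\rho_e/8$ inside its own zone and outside all smaller zones. These portions of travel are disjoint. ∎

We next give each particle an estimate of $Q$ that changes only occasionally. Fix $\eta\in(0,1]$ and put $K_1=2K_0$. A *ticket* $(z,\rho)$ records the values of $X_t(\omega)$ and $Q_t(X_t(\omega))$ at the time it is issued. It is *renewed* as soon as one of the conditions
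$$d(X_t(\omega),z)\le\eta\rho,\qquad \rho/K_1\le Q_t(X_t(\omega))\le K_1\rho$$
fails. The *fee* for a renewal is $\rho_{\rm old}+\rho_{\rm new}+d(z_{\rm old},z_{\rm new})$.

**LEMMA 2:** The total fee, integrated over the particles, is $\lesssim L(X)/\eta$.

**PROOF:** The terms $d(z_{\rm old},z_{\rm new})$ total at most $L(X)$. If only the first condition fails, then $\rho_{\rm old}+\rho_{\rm new}\lesssim d(z_{\rm old},z_{\rm new})/\eta$.

Consider a ticket issued to $\omega$ at time $s$ and renewed at time $t$ because $Q$ has become too small. Write $A_s$ and $A_t$ for the values of $A^M$ at the particle's position. Then $A_s-K_0A_t\ge\rho_{\rm old}/2$.

Sample tokens from $\Omega$ by a Poisson process of intensity $\nu/M$, and add $\omega$ to the sample. Let $U$ and $U'$ be sets of mass $M$ nearest to $\omega$ at times $s$ and $t$. With probability at least $e^{-2}$, the process has exactly one point $j$ in $U\cup U'$, and $j\in U'$. Given this event, $j$ is uniform on $U'$.

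Let $R$ be the largest distance from $\omega$ to $U$ at time $s$, and let $D_s,D_t$ be the distances from $\omega$ to its nearest sampled neighbor. Then
$$D_s\ge\min\{d(X_s(\omega),X_s(j)),R\},\qquad D_t\le d(X_t(\omega),X_t(j)).$$
The first right-hand side has mean at least $A_s$, because its average over sets of mass $M$ is smallest on $U$. The second has mean $A_t$.

Whenever $D_s>K_0D_t$, the interval $[s,t]$ is an approach of size $D_s$. The expected size of the approach obtained is therefore at least $e^{-2}\rho_{\rm old}/2$.

The Mecke formula [19] says that the expected sum of a quantity over the sampled points is its integral against $\nu/M$, evaluated with the point added to the sample. The sampled tokens have expected travel $L(X)/M$. Lemma 1 thus bounds the integral of these radii $\rho_{\rm old}$ by $O(L(X))$. For such renewals, $\rho_{\rm new}<\rho_{\rm old}$.

Renewals at which $Q$ has become too large are handled by reversing time. ∎

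### Depots

Our next lemma gathers the particles at nearby nodes, leaving no node with a small positive mass.

**LEMMA 3:** Let $4B\le\mu$ and $M=4B$. One can compute online a particle system $Y_t$ on $\Omega$ and positive step functions $\rho_t$ with the following properties. Call the values of $Y_t$ *depots*, and let $y_t(p)=\nu(Y_t^{-1}(p))$.

(a) Every depot has $y_t(p)\ge B/2$.

(b) For every particle, $d(X_t,Y_t)\lesssim\rho_t\asymp Q_t(X_t)$.

(c) $L(Y)+\sum_t\int|\rho_t-\rho_{t-1}|\,d\nu\lesssim L(X)+\mu\Delta$.

**PROOF:** Rescale mass so that $B=1$. Subdivide each step by moving the particles in small batches, so that $Q_t(p)\le2Q_{t-1}(p)$ for all $p$. This is possible because $Q\ge\tau$, and it does not change $L(X)$.

Use tickets $(z_\omega,\rho_\omega)$ with $\eta=1$. Lemma 2 bounds the variation of $\rho$. For every node $p$ and particle $\omega$,
$$Q(p)\lesssim d(p,z_\omega)+\rho_\omega.\tag{1}$$
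By Markov's inequality, a mass of at least 2 lies within $2Q(p)$ of $p$. These particles have $Q(X(\omega))\le3Q(p)$, and hence
$$d(p,z_\omega)+\rho_\omega\lesssim Q(p).\tag{2}$$

*(i) Bases.* Call $v$ a *valley* if $Q(u)\ge Q(v)/2$ for all $u$ within $2Q(v)$ of $v$. Starting from any $p$ and repeatedly moving to a node that violates this condition, we reach a valley $v$ with $d(p,v)\le4Q(p)$ and $Q(v)\le Q(p)$.

We maintain a set of *bases*. Whenever a valley $v$ has no base within $C_0Q(v)$, it becomes a base of *scale* $s_v=Q(v)$. A unit mass within $2s_v$ of $v$ is chosen as its *founders*. These particles have $\rho_\omega\asymp s_v$ and $d(v,z_\omega)\lesssim s_v$. A founder remains *current* until its ticket is renewed. The base is retired when its current founders have mass less than $1/2$.

If a proposed founder of $v$ were a current founder of another base $v'$, we would have $d(v,v')\lesssim\rho_\omega\lesssim Q(v)$. Choose $C_0$ larger than the implied constant. Then the bases have disjoint sets of current founders.

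A retired base of scale $s_v$ has seen founders of mass $1/2$ pay fees $\gtrsim s_v$. At most $2\mu$ bases remain at the end. By Lemma 2,
$$\sum_{\text{bases created}}s_v\lesssim L(X)+\mu\Delta.\tag{3}$$
When $v$ is retired, $Q(v)\lesssim s_v$. This follows from (1), applied to a current founder at the preceding step.

Once bases have been created as required, every node $p$ has a base within $O(Q(p))$. Fix $C_1$ such that each $z_\omega$ is within $C_1\rho_\omega$ of a base, and each current founder's $z_\omega$ is within $C_1\rho_\omega$ of its own base.

*(ii) The procedure.* Constants $C_3$, $C_4$ and $\gamma$ will be chosen below, in this order. We maintain the invariant
$$d(z_\omega,Y(\omega))\le C_4\rho_\omega.\tag{4}$$
Define
$$c(p,\omega)=\max\Big\{d(p,z_\omega)-C_3\rho_\omega,\ \tfrac12\big(d(p,z_\omega)+\rho_\omega\big)\Big\}.$$
Let $U_p$ be a set of mass $1/30$ on which $c(p,\cdot)$ is smallest, and let $\bar c(p)$ be its average there. Since $c$ lies between $\frac12(d+\rho)$ and $d+\rho$, equations (1) and (2) give
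$$d(p,z_\omega)+\rho_\omega\asymp\bar c(p)\asymp Q(p)\qquad(\omega\in U_p),\tag{5}$$
with constants independent of $C_3$.

Call a depot *ordinary* if it is not a base, and let $u_p=(1-y(p))_+$ be its *deficit*. The potential is
$$\Psi=2\int d(z_\omega,Y(\omega))\,d\nu+\gamma\sum_{p\text{ ordinary}}u_p\,\bar c(p).$$
Initially $Y\equiv o$, the node $o$ is a base, and $\Psi=0$. Each step proceeds as follows.

1. Renew tickets, retire bases, and create bases.
2. Send new founders to their base. Send every other particle with a renewed ticket to a base nearest to $z_\omega$.
3. While possible, *dissolve* an ordinary depot. This means sending all its particles to other existing depots, subject to (4), in such a way that the movement plus the change in $\Psi$ is at most zero.

The loop terminates because the number of depots decreases. Current founders stay at their base, so every base has mass at least $1/2$.

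*(iii) The state after dissolution.* Call a particle *near* if $d(z_\omega,Y(\omega))\le10C_1\rho_\omega$, and *far* otherwise. Let $q$ be an ordinary depot, and let $\ell\lesssim Q(q)$ be its distance to the nearest base.

In the *standard dissolution* of $q$, near particles go to that base, and each far particle goes to a base nearest to $z_\omega$. This respects (4) if $C_4\ge21C_1$. A near particle contributes at most $3\ell$ to the movement plus the change in $\Psi$. A far particle with $d(z_\omega,q)=r$ contributes at most $1.1r-1.8r\le-\ell/2$, since $\ell\le1.1r$. The total is at most
$$\ell\,\big(3\,\nu(\text{near})-\tfrac12\,\nu(\text{far})\big)-\gamma u_q\bar c(q).$$
For large $\gamma$, this is nonpositive if $y(q)\le1/2$. It is also nonpositive if $y(q)\ge1/2$ and the near mass is at most $1/14$. When the loop ends, every ordinary depot therefore has mass more than $1/2$ and near mass more than $1/14$. This proves (a), and (b) follows from (4).

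We claim that at this point, for every particle $\omega$,
$$\sum_{p\text{ ordinary}:\ \omega\in U_p}u_p\le2.\tag{6}$$

Let $(z,\rho)$ be the ticket of $\omega$. Consider the depots in this sum with positive deficit, and put $\ell_p=d(p,z)+\rho$. By (5), $\ell_p\asymp Q(p)\asymp\bar c(p)$. By (1), there is an absolute $C_2\ge1$ such that each near particle $\omega'$ of such a depot $q$, with ticket $(z',\rho')$, satisfies
$$\ell_q+d(q,z')\le C_2\rho'.\tag{7}$$
In particular, $d(z,z')\le C_2\rho'$. Set $C_3=3C_2$ and $C_4=\max\{21C_1,7C_2^2\}$.

Divide these depots into an inner class, with $\ell_p<2C_2\rho$, and an outer class containing the rest. Suppose that one class has total deficit more than 1. Let $q$ and $p^*$ have the smallest and largest values of $\ell_p$ in that class. We show that near particles of $q$ of mass at least $1/30$ satisfy
$$\ell_{p^*}\le6C_2^2\rho'.\tag{8}$$

For the inner class, (7) gives $\rho\le C_2\rho'$, so (8) holds for all near particles.

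For the outer class, (7) gives $\rho'\ge2\rho$. If (8) fails for $\omega'$, then $r=d(p^*,z)>5C_2\rho'$. Hence
$$c(p^*,\omega')\le\max\{r-2C_2\rho',\ r/2+C_2\rho'\}<r-\tfrac32C_2\rho'\le c(p^*,\omega).$$
As $\omega\in U_{p^*}$, this forces $\omega'\in U_{p^*}$. Thus (8) fails on mass at most $1/30$, and $1/14-1/30>1/30$.

Particles satisfying (8) may be sent to any depot of the class without violating (4). The depots of the class other than $q$ have total deficit more than $1/2$. Dissolve $q$ by sending mass $1/30$ of these particles to fill such deficits, and treating the rest as in the standard dissolution.

The rest contributes $O(\ell_q)$, since $y(q)<1$. Each unit sent to $p$ contributes at most $6\ell_p-\gamma\bar c(p)$, where $\bar c(p)\gtrsim\ell_p\ge\ell_q$. For large $\gamma$ the total is negative, so the loop would not have ended. This proves (6).

*(iv) The cost.* A renewal changes $c(p,\omega)$ by at most a constant times its fee. Using the old sets $U_p$ as candidates for the new minima, (6) shows that renewals increase $\Psi$ by at most a constant times their total fee. Retiring a base $v$ adds $O(s_v)$ to $\Psi$, and creating one adds nothing.

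In step 2, moving a particle from $p$ costs $O(d(p,z_\omega)+\rho_\omega)$ per unit of mass, measured with its present ticket. By (1) and (5), this includes the increase in the deficit term at $p$. By (4), this amount is at most a constant times the fee for a renewed particle, and is $O(s_v)$ for any other new founder of $v$.

Step 3 pays for itself. Since $\Psi\ge0$, Lemma 2 and (3) give (c). ∎

### The electrical network

Fix $\delta\in(0,1]$. Let $K\ge2$ be an absolute constant large enough for all the inequalities of Lemma 3. Put
$$D=800K^5,\qquad B\ge800K^2D/\delta,\qquad B_j=BD^j,\qquad w_j=(\delta/20)(4K)^{-j}.$$
Assume $4B\le\mu$, and let $J$ be the largest index with $4B_J\le\mu$.

Starting from $Y^{-1}=X$, apply Lemma 3 with parameter $B_j$ to $Y^{j-1}$, for $j=0,\dots,J$. Denote the resulting objects by $Y^j$, $y^j$, $\rho^j$ and $Q^j$. By induction,
$$L(Y^j)+\sum_t\int|\rho^j_t-\rho^j_{t-1}|\,d\nu\le(2K)^{j+1}\big(L(X)+\mu\Delta\big).\tag{9}$$

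The vertices of the network are the pairs $(j,p)$, where $p$ is a depot of level $j$. Each link has a weight and a length, and its conductance is its weight divided by its length. There are two kinds of link.

- *Vertical links.* For $j<J$, each particle $\omega$ joins $(j,Y^j(\omega))$ to $(j+1,Y^{j+1}(\omega))$. The weight is $w_j\,d\nu(\omega)$ and the length is $K\rho^{j+1}(\omega)$.
- *Lateral links.* Each ordered pair $(\omega,\omega')$ whose level-$j$ depots are at distance $r>0$ joins those depots. The length is $r$ and the weight is $(w_j/B_{j+1})\,\kappa\,d\nu(\omega)\,d\nu(\omega')$.

Here $\kappa=1$ if $j=J$. Otherwise $\kappa=\chi(8Kr/\rho^{j+1}(\omega))$, where $\chi$ is 1 on $[0,1]$, is 0 on $[2,\infty)$, and is linear in between. Pairs with $\kappa=0$ are not links. Every link is at least as long as the distance in $V$ between its ends.

For $j<J$, a lateral link has $r<Q^{j+1}(Y^j(\omega))/4$. Since $\tau\le1\le r$, the value of $Q^{j+1}-\tau$ exceeds $r$ at both ends. Each particle therefore has partners of mass at most $4B_{j+1}$ in each of the two orders. This also holds for $j=J$, where $\mu<4B_{J+1}$. It follows that the total weight at $(j,p)$ is at most
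$$b_j\,y^j(p),\qquad\text{where } b_j=9w_j+w_{j-1},\quad w_{-1}=0,\quad\sum_jb_j\le\delta.\tag{10}$$

Recall that the effective resistance $\mathcal R(u,v)$ is the maximum of $(f(u)-f(v))^2$ over functions $f$ of Dirichlet energy at most 1, and that it satisfies the triangle inequality [20].

**LEMMA 4:** For vertices $u,v$ of the same level, $\mathcal R(u,v)\le d(u,v)$. For the ends of a vertical link, $\mathcal R$ is at most the length of the link.

**PROOF:** Put $c_j=w_jB_j$, so that $c_0\ge40K^2D$ and $c_{j+1}=200K^4c_j$. Let $\lambda_j$ be the largest ratio $\mathcal R(u,v)/d(u,v)$ at level $j$, taken to be zero if there is only one vertex. We show by downward induction that $\lambda_j\le8D/c_j$.

Let $u$ have level $j<J$, and put $q=Q^{j+1}(u)$. Its links to level $j+1$ have total weight at least $c_j/2$ and lengths in $[q,K^2q]$. Their upper ends, the *parents* of $u$, are within $2K^2q$ of one another.

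Let $f$ have energy at most 1, and let $\bar f$ be its weighted mean over the parents. By Cauchy–Schwarz, $(f(u)-\bar f)^2\le2K^2q/c_j$. For any parent $P$, we have $(\bar f-f(P))^2\le2K^2q\lambda_{j+1}$. Hence
$$\mathcal R(u,P)\le4K^2q\,(1/c_j+\lambda_{j+1}).\tag{11}$$

Now let $u,v$ have level $j$ and distance $r>0$. If $j=J$ or $r\le q/(8K^2)$, their lateral links have total weight at least
$$(w_j/B_{j+1})(B_j/2)^2=c_j/(4D).$$
Thus $\mathcal R(u,v)\le4Dr/c_j$.

Otherwise $Q^{j+1}(u)+Q^{j+1}(v)\le17K^2r$, so parents of $u$ and $v$ are within $18K^4r$ of each other. By (11) and the triangle inequality,
$$\mathcal R(u,v)\le86K^4r\,(1/c_j+\lambda_{j+1})\le8Dr/c_j.$$

This completes the induction and gives $\lambda_j\le1$. The right-hand side of (11) is then at most $q$, which proves the second assertion. ∎

We can now round any target that is already integral away from the depots. Write $Y=Y^0$ and $y=y^0$.

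**LEMMA 5:** With these parameters, let $F_t$ be an online sequence of allocations with a fixed integer total, starting at $o$. Suppose that $F_t\ge\delta y_t$ and that $F_t$ is integer-valued outside the depots of $Y_t$. One can compute online placements $R_t$ with the same total, starting at $o$, such that
$$R_t\ge F_t-\delta y_t,\qquad L(R)\lesssim L(F)+L(X)+\mu\Delta.$$

**PROOF:** On the layers $\{0,\dots,J\}\times V$, define
$$g(0,\cdot)=F-\Big(\sum_{j\ge1}b_j\Big)y,\qquad g(j,\cdot)=b_j\,y^j\quad(j\ge1).$$
We maintain an integer function $n$ on the layers. It has the same total as $g$, and equals $g$ outside the vertices of the network. The output is $R=\sum_jn(j,\cdot)$. Negative values are allowed during a step, since we only need to bound $\|R_t-R_{t-1}\|$.

Let $f$ be a voltage function for the source vector $e=n-g$, and let $E(e)$ be its energy. By Thomson's principle [20], $E(e)$ is the least energy of a flow with these sources. Moving one unit of $n$ from $u$ to $v$ changes the energy by
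$$-2\big(f(u)-f(v)\big)+\mathcal R(u,v).$$

*(i) Stabilization.* While some link has a voltage difference greater than its length $\ell$, move one unit across it toward the lower voltage. By Lemma 4 the energy falls by at least $\ell$, which pays for the move. The process terminates because the lengths are bounded below.

At termination, each link carries $\theta$ times its weight, for some $\theta\in[-1,1]$. By (10),
$$|n(j,p)-g(j,p)|\le b_j\,y^j(p).$$
The upper layers are therefore nonnegative, and $R\ge F-\delta y$.

Initially we put all of $n$ at $(0,o)$ and stabilize. The links from level $j$ to level $j+1$ then start with a total flow $O(w_j\mu)$ and length $K\tau$, so the initial energy is $O(\mu)$.

*(ii) A change of input.* Denote new quantities by primes. Let every old link keep its value of $\theta$, while its ends, weight and length take their new values. Give all other links $\theta=0$. Let $e'$ be the source vector of this flow, and put $h=g'+e'$.

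We bound both $E(e')-E(e)$ and the transport norm of
$$h-n=(g'-g)+(e'-e).$$
This difference has total zero in each layer, because the vertical weights are constant.

A vertical link changes the energy by at most its weight times $K|\rho'-\rho|$. It contributes at most its weight times the movement of its ends to the transport norm.

For a lateral link from $u$ to $v$, let $\sigma$ be the sum of the movements of its ends and, if $j<J$, the change in $\rho^{j+1}(\omega)$. The function $(r,\rho)\mapsto r\chi(8Kr/\rho)$ is Lipschitz, so $|\kappa'r'-\kappa r|\lesssim\sigma$. This bounds the change in energy. If $\kappa'\ge\kappa$, then
$$\big\|\kappa'(\mathbf 1_{u'}-\mathbf 1_{v'})-\kappa(\mathbf 1_u-\mathbf 1_v)\big\|\le(\kappa'-\kappa)r'+\sigma\lesssim\sigma.$$
The case $\kappa'<\kappa$ is symmetric. These estimates include $r'=0$.

Each particle has old partners of mass at most $8B_{j+1}$. Thus the links of level $j$ contribute at most $O(w_j)$ times the movement of $Y^j$ and $Y^{j+1}$ plus the variation of $\rho^{j+1}$, with the last two terms absent for $j=J$.

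Let $\Gamma_t$ be the sum over the layers of $\|h-n\|$. By (9) and the choice of $w_j$,
$$\sum_t\Big(\Gamma_t+\big(E(e')-E(e)\big)_+\Big)\lesssim L(F)+L(X)+\mu\Delta.\tag{12}$$

*(iii) Restoring integrality.* In each layer, contract the new vertices to a single point. There $h-n$ becomes integral, since it is integral elsewhere and has total zero. By integrality of minimum-cost flows, integer moves of cost at most $\Gamma_t$ transform $n$ into a function $n''$ that agrees with $h$ outside the new vertices.

We may now write
$$h-n''=\sum_i\alpha_i(\mathbf 1_{u_i}-\mathbf 1_{v_i}),\qquad\alpha_i\ge0,\qquad\sum_i\alpha_i\,d(u_i,v_i)\le2\Gamma_t,$$
where $u_i$ and $v_i$ are new vertices in the same layer.

Round the $\alpha_i$ independently to adjacent integers, without bias, and apply the resulting moves to $n''$. Their expected cost is at most $2\Gamma_t$. The variance of the $i$th rounding is at most $\alpha_i$, so by Lemma 4 the expected energy is at most
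$$E(e')+\sum_i\alpha_i\,\mathcal R(u_i,v_i)\le E(e')+2\Gamma_t.$$
Some outcome has cost plus energy at most $E(e')+4\Gamma_t$. Choose such an outcome deterministically, and stabilize.

Summing over time and using (12) proves the lemma. ∎

### Teams and the main theorems

Consider a group of $g\le4Bs$ tokens, containing $\lfloor g/s\rfloor$ disjoint *teams* of $s$ tokens each. Every team has one copy, which travels with a designated token of the team. Let $N(r)$ be the number of teams of diameter greater than $r$, and put
$$\beta=20s,\qquad\Theta=\int_0^\infty\big(\beta^{N(r)}-1\big)\,dr.$$
Moving a token a distance $r$ increases $\Theta$ by at most $\beta^{4B}r$.

**LEMMA 6:** The teams can be rearranged so that every set $U$ of $s$ tokens of the group meets a team of diameter at most $2\,\mathrm{diam}(U)$. The movement of the copies is at most the decrease in $\Theta$.

**PROOF:** Every $U$ meets a team, since fewer than $s$ tokens are outside teams. Suppose that the smallest diameter $r$ of a team meeting $U$ exceeds $2\,\mathrm{diam}(U)$.

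Replace that team by $U$, and use its remaining tokens to refill the other teams that met $U$. Each of their diameters grows by at most $2r$. The copies move a total of at most $2sr$, because a team that loses its designated token can designate an incoming one.

Let $N^*$ be the original number of teams of diameter at least $r$. The replacement decreases $\Theta$ by at least $(\beta-1)\beta^{N^*-1}r/2$. The other teams grow only at values at least $r$, where the count is now at most $N^*-1$. They increase $\Theta$ by at most $2sr\beta^{N^*-1}$.

The net decrease is at least $2sr$. There are finitely many arrangements of teams, so repetition terminates. ∎

**PROOF OF THEOREM 1:** Prepend an allocation concentrated at $o$; this adds at most $m\Delta$ to $L(x)$. Put
$$k=\lceil(1+\epsilon)m\rceil,\qquad\delta=\epsilon/20,\qquad B=\lceil800K^2D/\delta\rceil,\qquad T=8B,\qquad s=\lceil(1-\delta)^2T\rceil.$$

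*(i) Tokens.* Apply Lemma 5 to a particle system for $Tx_t$, with $F=y$. We obtain $Tm$ tokens with total travel $O(T(L(x)+m\Delta))$, and at least $(1-\delta)y(p)$ tokens at each depot $p$.

Fix a node $v$ and a time, and put $A=A_{x_t}(v)$. Particles of mass at least $(1-\delta)T\ge4B$ lie within $A/\delta$ of $v$. By Lemma 3(b), their depots lie within
$$r_v=C\,(A/\delta+\tau)$$
of $v$, for an absolute constant $C$. Thus at least $s$ tokens lie within $r_v$ of $v$.

Give each token mass $1/s$. The resulting particle system $X$ has mass $\mu=Tm/s$, which lies between $m$ and $m/(1-\delta)^2$. Define $\sigma$ by $(1+\sigma)\mu=k$. Then $2\delta\le\sigma\le1$.

If $\mu<4B$, treat all tokens as one group and apply Lemma 6 after every step, leaving unused copies at $o$. There is then a copy within $5r_v$ of $v$, and the movement is at most $1+\beta^{4B}$ times the travel of the tokens. In this case we may pass to the choice of $\tau$ below. From now on, assume $\mu\ge4B$.

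*(ii) Groups.* Let $Y$ and $y$ be the level-0 depots and masses of the token system. Separately, give the tokens tickets $(z_i,\rho_i)$ with
$$M=4B,\qquad G=4Bs,\qquad\eta=\frac1{12GK_1}.$$
Join tokens $i$ and $j$ if
$$d(z_i,z_j)+\tau\le2\eta(\rho_i+\rho_j),$$
and let the *groups* be the connected components.

Joined tokens satisfy $d(X_i,X_j)+\tau\le3\eta(\rho_i+\rho_j)$. If $G$ tokens formed a connected set, the one with the largest radius $\rho$ would have
$$Q(X_i)\le6G\eta\rho<\rho/K_1,$$
contradicting the validity of its ticket. So every group has fewer than $G$ tokens.

The same estimate bounds the diameter of a group by half the value of $Q$ at its token of largest radius. All radii in a group are therefore comparable; call the largest its *scale*. The tokens of a group and their depots lie within a constant times its scale of one another.

A group is *kept* in a step if it is a group both before and after the step, and none of its tickets is renewed. Kept groups retain their teams. Other groups form teams arbitrarily. We then apply Lemma 6 in every group.

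An old group that is not kept either contains a token being renewed, or lies in a new group containing one. The symmetric statement holds for new groups. In each case the scale is at most a constant times that token's fee, and each renewal is charged by $O(G)$ groups. By Lemma 2, the total scale of all groups that are not kept is at most $\mathrm{poly}(B)\,L(X)$.

Forming the teams of a new group adds at most $O(\beta^{4B})$ times its scale to the sum of the potentials $\Theta$. Together with Lemma 6, this bounds the movement of copies caused by rearranging teams by $\mathrm{poly}(B)\,\beta^{4B}L(X)$.

*(iii) The target.* Let $H_t$ be the placement of the teams' copies. Form $F_t$ by adding to $H_t$, for each particle $\omega$ in a group of $g$ tokens, the mass
$$\Big(1+\sigma-\frac{\lfloor g/s\rfloor}{g/s}\Big)\,d\nu(\omega)$$
at $Y_t(\omega)$. Each group contributes $(1+\sigma)g/s$ in all, so $F_t$ has total $k$. It is integral outside the depots, it starts at $o$, and
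$$F_t\ge H_t+2\delta y_t.$$

For a kept group, the change in $F$ is bounded by the movement of its copies and twice the movement of its particles under $Y$. For any other group, old or new, its contribution to $F$ can be transported to $1+\sigma$ times its own token measure at cost $O(G)$ times its scale. Passing from the old token measure to the new one costs at most twice the movement of $X$. Hence
$$L(F)\le\mathrm{poly}(B)\,\beta^{4B}\big(L(X)+\mu\Delta\big).$$

Apply Lemma 5 to $F$, and let $S_t$ be the result. It has $k$ copies and satisfies the required migration bound, since $\mathrm{poly}(B)\,\beta^{4B}=\exp(O(\epsilon^{-1}\log(2/\epsilon)))$. Moreover,
$$S_t\ge H_t+\delta y_t.$$
Thus $S_t$ contains every team's copy. Since $\delta B/2\ge1$, it also has a copy at every depot.

*(iv) Access.* Take $s$ tokens within $r_v$ of $v$. If all of them have $\eta\rho_i\ge r_v+\tau$, they are pairwise joined. They then lie in one group, and Lemma 6 gives a copy within $5r_v$ of $v$.

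Otherwise one of them has $Q(X_i)\lesssim(r_v+\tau)/\eta$. By Lemma 3(b), a depot, and hence a copy, lies within $O((r_v+\tau)/\eta)$ of $v$.

In all cases,
$$d(v,S_t)\le K'\big(A_{x_t}(v)+\tau\big),$$
where $K'$ is polynomial in $1/\epsilon$ and independent of $\tau$. Choose $\tau\le1/(2K')$. A nonzero distance is at least 1, so $d(v,S_t)\le2K'A_{x_t}(v)$. ∎

**PROOF OF THEOREM 2:** For a randomized algorithm, let $x_t(v)$ be the expected number of its servers at $v$ after the first $t$ requests. This depends only on those requests. By convexity of the transport norm, $L(x)$ is at most the algorithm's expected cost. It therefore suffices to treat fractional algorithms.

Apply Theorem 1 to $x_t$. At the requested node $v$ we have $x_t(v)\ge1$, so $A_{x_t}(v)=0$ and $S_t$ has a server at $v$. The total cost is at most $K(\epsilon)L(x)$ plus a constant independent of the requests. ∎
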